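\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\KK}{\mathbf{K}_N^{\rho,\mu}}

\title{Local Private Information Retrieval with Colluding Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In local private information retrieval (PIR), the index of the desired message is hidden only from the servers that store that message. We ask how much of the resulting gain in rate survives if any $T$ of these servers may collude. For every system with $N$ servers and exactly $\rho>T$ copies of each message, we construct a linear scheme of rate $\Omega\big((\rho/N)^{T/(T+1)}\big)$. For storage on the complete $\rho$-uniform hypergraph, we prove that this rate is optimal among linear schemes, up to a factor that depends only on $T$. For $T=2$ and each fixed $\rho\geq 3$, we remove the linearity assumption, and show that the capacity of the complete hypergraph is $\Theta(N^{-2/3})$. Thus, collusion changes the exponent of $N$ in local PIR, whereas in canonical PIR with many messages on the same storage, it changes only the constant. Whether nonlinear schemes can attain a better exponent for $T\geq3$ is left open.
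\end{abstract}

\section{Introduction}
In private information retrieval (PIR) \cite{chor}, a user obtains one of $K$ messages from $N$ servers without revealing which one. Its capacity is the largest number of desired symbols that can be recovered per downloaded symbol. Under full replication, the capacity is known both without collusion \cite{SJ17} and when any $T$ servers may pool their queries \cite{SJ18}. Partial replication is described by a hypergraph, whose vertices are the servers and whose hyperedges are the messages \cite{RTY}. Suppose that all hyperedges have size $\rho>T$ and cover all servers equally often. Jia and Jafar \cite{JJ} showed that the capacity with $T$ colluding servers tends to $(\rho-T)/N$ as the number of messages per hyperedge grows. For fixed $\rho$, this is of order $1/N$ for every $T<\rho$.

Meel, Nomeir and Ulukus \cite{MNU} introduced \emph{local PIR}, in which only the servers that store the desired message must be kept from learning its index. We call these servers the \emph{holders} of the message. The other servers can be asked openly to cancel interference, and on the complete graph this raises the rate from order $1/N$ to order $1/\sqrt N$. The extended version \cite{MNU2} treats general graphs and multigraphs, and \cite{NMU} assigns an arbitrary privacy set to each server. All three works assume non-colluding servers. To our knowledge, collusion has not been studied under local privacy.

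However, the holders of a message are natural candidates for collusion, since they maintain copies of the same data. In this work, we ask what local privacy gains when $T$ of them collude. We show that a rate of order $(\rho/N)^{T/(T+1)}$ is achievable on every $\rho$-uniform hypergraph with $\rho>T$. On the complete hypergraph, we give two converses that match this order. The first holds for linear schemes and every $T$, with a constant that is independent of $N$, $\rho$, the field, and the number and length of the messages. The second holds for all schemes, when $T=2$ and $\rho$ is fixed.

Our scheme combines additive sharing of queries \cite{chor} with layers indexed by subsets. Such layers underlie the $t$-sums of \cite{MNU} and layered regenerating codes \cite{TAV}. The main work is in the converses. Privacy fixes the joint distribution of the queries of any $T$ holders, but these distributions need not be the marginals of one distribution over all servers. Hence, we cannot fix one query per server and count the messages that become decodable. For linear schemes, we instead split the answer of a holder into smaller pieces attached to pairs of servers, then to triples, and so on. Privacy permits $T$ such steps. For $T=2$, we use Shearer's inequality \cite{CGFS}, the reduction of correlations by random conditioning \cite{Mon,RT}, and repeated conditional copies, in the spirit of the proofs of non-Shannon inequalities \cite{ZY,Mat}.

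\section{Problem Formulation}
The messages $W_1,\ldots,W_K$ are independent and uniform over $\mathbb{F}_q^L$, and entropies are in $q$-ary units. Message $W_k$ is stored at a set $e(k)\subseteq[N]$ of exactly $\rho$ servers. These sets, which may repeat, form a $\rho$-uniform hypergraph $G$. Server $n$ stores the messages with indices in $\mathcal{I}_n=\{k:n\in e(k)\}$.

The desired index $\theta$ is uniform over $[K]$. The user sends the query $Q_n^{[\theta]}$ to server $n$, and the collection $\mathcal{Q}$ of all queries is discrete and independent of the messages. The answer $A_n^{[\theta]}$ is a function of $Q_n^{[\theta]}$ and the messages at server $n$. For $J\subseteq[N]$, we write $Q_J$ and $A_J$ for the corresponding tuples. Decodability requires
\begin{align}
H(W_k|A_{[N]}^{[k]},\mathcal{Q})=0,\quad k\in[K].
\end{align}
A scheme is \emph{locally $T$-private} if
\begin{align}\label{eq:privacy}
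I\Big(\theta;Q_J^{[\theta]}\,\Big|\,\theta\in\bigcap_{n\in J}\mathcal{I}_n\Big)=0
\end{align}
for every $J\subseteq[N]$ with $1\leq|J|\leq T$ for which the intersection is nonempty. That is, colluding holders learn only that the desired message is one that they all store. For $T=1$, this is the requirement of \cite{MNU}. Throughout, $1\leq T<\rho\leq N$.

The rate of a scheme is
\begin{align}
R=\frac{KL}{\sum_{k=1}^K\sum_{n=1}^N H(A_n^{[k]})},
\end{align}
and the capacity $C_T(G)$ is the supremum of $R$ over all locally $T$-private schemes. A scheme is \emph{linear} if, for each value of the query, the answer is an $\mathbb{F}_q$-linear function of the stored symbols. There is no restriction on how the queries are generated. The supremum over linear schemes is denoted by $C_T^{\rm lin}(G)$. Subscripts on $O$, $\Omega$ and $\Theta$ list the only parameters on which the implied constants depend.

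\begin{remark}
Local PIR allows a server that does not store $W_\theta$ to learn $\theta$, which is why \eqref{eq:privacy} concerns coalitions of holders. If the intersection in \eqref{eq:privacy} were a union, the requirement would no longer be local for $T\geq2$. Indeed, by pairing a server that stores some message with a holder of any other message, we would find that its query has the same distribution for all $\theta\in[K]$.
\end{remark}

\section{Motivating Examples}
The following examples show how the scheme works, and where the exponent comes from.

\begin{example}[A single layer]\label{ex:layer}
Let $N=4$, $\rho=3$, $T=2$ and $L=1$. Messages $a,a'$ are stored at $\{1,2,3\}$, and $b,c,d$ at $\{1,2,4\}$, $\{1,3,4\}$, $\{2,3,4\}$, respectively. To retrieve $a$, the user draws the coefficients in Table~\ref{tab:layer} uniformly, subject to $\sum_i\alpha_i=1$ and $\sum_i\alpha_i'=0$. The sum of the first three answers, minus the fourth, is $a$. Any two holders see independent uniform coefficients.
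\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|}
\hline
server 1 & $\alpha_1a+\alpha_1'a'+\beta_1b+\gamma_1c$\\ \hline
server 2 & $\alpha_2a+\alpha_2'a'+\beta_2b+\delta_2d$\\ \hline
server 3 & $\alpha_3a+\alpha_3'a'+\gamma_3c+\delta_3d$\\ \hline
server 4 & $(\beta_1+\beta_2)b+(\gamma_1+\gamma_3)c+(\delta_2+\delta_3)d$\\ \hline
\end{tabular}
\caption{Answers for the retrieval of $a$.}
\label{tab:layer}
\end{table}
\end{example}

\begin{example}[Three copies]
For general $N$, we run the same procedure on every set of $t$ servers, with new message symbols for each set. A holder answers for all the sets that contain it. Any other server answers only for those that also contain the three holders. The download per desired symbol is
\begin{align}
\frac{3(N-1)(N-2)}{(t-1)(t-2)}+t-3,
\end{align}
whose minimum over $t$ is of order $N^{2/3}$. Without collusion, two holders per set suffice, and the first term becomes of order $N/t$. For $N=1000$, Theorem~\ref{thm:ach} gives rates above $1/64$ for $T=1$ (with $t=33$) and $1/271$ for $T=2$ (with $t=183$). The corresponding values of $(\rho-T)/N$ are $1/500$ and $1/1000$.
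\end{example}

\section{Main Results}
We first state the achievable rate, and then the two converses.

\begin{theorem}\label{thm:ach}
For every $\rho$-uniform hypergraph $G$ on $N$ vertices, and every integer $t$ with $0\leq t-T-1\leq N-\rho$,
\begin{align}\label{eq:rate}
C_T^{\rm lin}(G)\geq\left(t-T-1+\frac{\rho\binom{N-1}{t-1}}{\binom{\rho}{T+1}\binom{N-\rho}{t-T-1}}\right)^{-1}.
\end{align}
In particular, $C_T^{\rm lin}(G)=\Omega_T\big((\rho/N)^{T/(T+1)}\big)$.
\end{theorem}
The scheme works over every finite field, and is given in Section~\ref{sec:ach}.

\begin{definition}[Complete hypergraphs]
In $\KK$, every $\rho$-subset of $[N]$ is the set of holders of exactly $\mu\geq1$ messages.
\end{definition}

\begin{theorem}\label{thm:lin}
For all $1\leq T<\rho\leq N$ and $\mu\geq1$,
\begin{align}
C_T^{\rm lin}(\KK)=\Theta_T\left(\Big(\frac{\rho}{N}\Big)^{\frac{T}{T+1}}\right).
\end{align}
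\end{theorem}

\begin{theorem}\label{thm:two}
For all $3\leq\rho\leq N$ and $\mu\geq1$, the capacity over all schemes satisfies
\begin{align}
C_2(\KK)=\Theta_\rho\big(N^{-2/3}\big).
\end{align}
\end{theorem}
In both theorems, the lower bound is Theorem~\ref{thm:ach}. The upper bounds are proved in Sections~\ref{sec:lin} and \ref{sec:two}.

\begin{corollary}
On $\KK$, we have the following comparisons.
\begin{enumerate}
\item For linear schemes and $T+1<\rho$, one more colluding server reduces the best rate by a factor $\Theta_T\big((N/\rho)^{\frac{1}{(T+1)(T+2)}}\big)$.
\item For arbitrary schemes and $\rho\geq3$, we have $C_1/C_2=\Omega_\rho(N^{1/6})$.
\item The ratio of $C_T^{\rm lin}$ to the canonical capacity $(\rho-T)/N$ for $\mu\to\infty$ \cite{JJ} is $\Theta_T\big((N/\rho)^{1/(T+1)}\big)$.
\end{enumerate}
\end{corollary}

\begin{remark}
For $T\geq3$ and arbitrary schemes, our results only place $C_T(\KK)$ between $\Omega_\rho(N^{-T/(T+1)})$ and $O_\rho(N^{-2/3})$. We do not determine the leading constants in Theorems~\ref{thm:lin} and \ref{thm:two}.
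\end{remark}

\section{Achievability Proof}\label{sec:ach}
We prove Theorem~\ref{thm:ach}. A \emph{layer} is a $t$-subset $X\subseteq[N]$. Message $W_\ell$ is \emph{present} in $X$ if $|e(\ell)\cap X|=T+1$. It has one symbol $W_\ell(X)$ for each layer in which it is present, so that
\begin{align}
L=\binom{\rho}{T+1}\binom{N-\rho}{t-T-1}.
\end{align}

Let $\theta=k$ and $e=e(k)$. The user draws a coefficient $\alpha_{i,X,\ell}\in\mathbb{F}_q$ for each $i\in e$, each layer $X\ni i$, and each $\ell\in\mathcal{I}_i$ present in $X$. The coefficients are uniform, subject to
\begin{align}\label{eq:share}
\sum_{i\in e\cap X}\alpha_{i,X,\ell}=\mathbf{1}\{\ell=k\}\quad\text{whenever }|e\cap X|=T+1\text{ and }e(\ell)\cap X=e\cap X.
\end{align}
Holder $i$ receives its own coefficients, and returns $\sum_\ell\alpha_{i,X,\ell}W_\ell(X)$ for each of the $\binom{N-1}{t-1}$ layers $X\ni i$.

Consider a layer $X$ in which $W_k$ is present. By \eqref{eq:share}, the sum of the $T+1$ answers for $X$ equals $W_k(X)$ plus a linear combination of symbols $W_\ell(X)$ with $e(\ell)\cap X\neq e\cap X$. These two sets have the same size, so each such $W_\ell$ has a holder in $X\setminus e$. We assign its term to the smallest such holder. Each of the $t-T-1$ servers in $X\setminus e$ is asked for the sum of the terms assigned to it, and the user subtracts these sums to obtain $W_k(X)$. The total download is at most $\rho\binom{N-1}{t-1}+(t-T-1)L$, which gives \eqref{eq:rate}.

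For privacy, note that different constraints in \eqref{eq:share} involve disjoint sets of coefficients, and that each involves $T+1$ distinct servers. Hence, the coefficients seen by any $T$ holders are independent and uniform. They are indexed by a set that depends only on those holders, so \eqref{eq:privacy} holds.

It remains to choose $t$. Let $\nu=N/\rho$ and $t=T+1+\lfloor\frac12\nu^{T/(T+1)}\rfloor$. This is admissible, since the floor is zero if $\nu<2$, and is at most $N/2\leq N-\rho$ otherwise. For a uniformly random layer $X$, the fraction in \eqref{eq:rate} equals $(t/\nu)/\Pr[|e\cap X|=T+1]$. Given that $T+1$ specified holders lie in $X$, the expected number of further holders in $X$ is at most $(t-T-1)/\nu\leq\frac12$. Therefore,
\begin{align}
\Pr[|e\cap X|=T+1]\geq\frac12\binom{\rho}{T+1}\frac{\binom{t}{T+1}}{\binom{N}{T+1}}=\Omega_T\big((t/\nu)^{T+1}\big).
\end{align}
The download per desired symbol is thus $O_T(t+(\nu/t)^T)=O_T(\nu^{T/(T+1)})$, completing the proof.

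\section{Converse Proofs}
We begin with reductions that are common to both converses. Let $D$ be the average over $k$ of $\sum_nH(A_n^{[k]}|Q_n^{[k]})$. Since $R\leq L/D\leq 1$, it suffices to bound $L/D$.

We may assume that $\mu=1$. To see this, keep on each hyperedge a message with the smallest conditional download. In a linear scheme, set the other messages to zero. In a general scheme, let the user draw their values uniformly and append them to all queries. Neither operation harms privacy or decodability, or increases $D$. From now on, messages are indexed by the $\rho$-subsets $f\subseteq[N]$, and $e$ denotes the desired one.

We will draw $e$ at random, together with some sets of servers, and then draw the queries as the scheme prescribes for $e$. \emph{Entropies and dimensions are computed for fixed values of all these choices, including the queries, and $\E$ averages over the choices.} By \eqref{eq:privacy}, for $|J|\leq T$, the law of $Q_J^{[e]}$ is the same for all $e\supseteq J$. Consequently,
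\begin{align}\label{eq:indep}
\text{given }J\subseteq e\text{ with }|J|\leq T,\quad Q_J\text{ is independent of all the choices of servers.}
\end{align}

For $S\subseteq[N]$, let $\Wb_S=(W_f:f\not\subseteq S)$, and let $H_S$ and $I_S$ denote entropy and mutual information conditioned on $\Wb_S$. The first lemma removes the servers that are not holders. The second is a form of Shearer's inequality. Their proofs are in Appendices~\ref{app:restrict} and \ref{app:shearer}.

\begin{lemma}\label{lem:restrict}
Let $S$ be a uniform $\sigma$-subset of $[N]$, where $\rho<\sigma\leq N$, and let $e$ be a uniform $\rho$-subset of $S$. Then, the answers $A_e$ of the holders satisfy
\begin{align}
L\leq\E\, I_S(W_e;A_e)+\frac{\sigma}{N}D.
\end{align}
\end{lemma}

\begin{lemma}\label{lem:shearer}
Let $Y_1,\ldots,Y_n$ be independent, let $Z$ be jointly distributed with them, and let $\mathcal{R}\subseteq[n]$ be a random set independent of all these variables. Then,
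\begin{align}
\E\, I(Y_{\mathcal R};Z)\leq\sum_{a=1}^n\Pr[a\in \mathcal R]\,I(Y_a;Z|Y_1,\ldots,Y_{a-1}).
\end{align}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lin}}\label{sec:lin}
Let $\mathcal{V}_f$ be the $L$-dimensional space of linear forms in $W_f$. We identify the answer of server $n$ with the subspace $\mathcal{A}_n\subseteq\bigoplus_{f\ni n}\mathcal{V}_f$ that it spans. A form is \emph{supported} on a family of hyperedges if its components outside that family are zero. Let $\pi_S$ be the projection that deletes the components with $f\not\subseteq S$. Since the messages are uniform,
\begin{align}\label{eq:dimension}
I_S(W_e;A_e)=\dim\Big(\mathcal{V}_e\cap\sum_{i\in e}\pi_S\mathcal{A}_i\Big).
\end{align}
For subspaces, write $\dim(U|U')=\dim(U+U')-\dim U'$. This quantity is subadditive in $U$, does not increase when $U'$ is enlarged or a linear map is applied to both spaces, and satisfies $\dim(U|U'')\leq\dim(U|U')+\dim(U'|U'')$.

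Fix an integer $p\geq2T$, and let $s=34T(T+1)p\rho$. The next lemma is the main step. It concerns the forms in a given space that involve only messages stored somewhere in a random set $B$. Up to a small remainder, these forms split into pieces, one for each $j\in B$, that lie in small spaces chosen \emph{without knowing $B$}. The proof is in Appendix~\ref{app:split}.

\begin{lemma}\label{lem:split}
Let $I\subseteq S\subseteq[N]$, with $1\leq|I|\leq T$ and $2s\leq|S|\leq(T+1)s$. Let $\Phi$ be an $m$-dimensional space of forms supported on $\{f:I\subseteq f\subseteq S\}$. For $X\subseteq S\setminus I$, let $\Phi[X]$ be the subspace of forms in $\Phi$ that are supported on the hyperedges meeting $X$. Let $Z$ be a uniform sequence of $s$ distinct elements of $S\setminus I$, let $S'=S\setminus Z$, and let $B$ be a uniform $(\rho-|I|)$-subset of $S'\setminus I$. Then, there are spaces $\Psi_j$, $j\in S'\setminus I$, determined by $(\Phi,I,S,Z)$, such that $\Psi_j$ is supported on $\{f:I\cup\{j\}\subseteq f\subseteq S'\}$, and
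\begin{align}
\E\sum_{j\in B}\dim\Psi_j&=O_T(m/p),\label{eq:small}\\
\E\dim\Big(\pi_{S'}\Phi[B]\,\Big|\sum_{j\in B}\Psi_j\Big)&\leq 4m/p^{T+1}.\label{eq:remainder}
\end{align}
\end{lemma}

Assume that $(T+1)s\leq N$, and let $S_1$ be a uniform subset of $[N]$ of size $(T+1)s$. For $\ell\in[T]$, let $Z_\ell$ be a uniform sequence of $s$ distinct elements of $S_\ell$, and let $S_{\ell+1}=S_\ell\setminus Z_\ell$. Finally, let $e$ be a uniform $\rho$-subset of $S_{T+1}$.

For each $I\subseteq e$ of size $\ell\in[T+1]$, we construct a space $\Phi_I$ that is supported on $\{f:I\subseteq f\subseteq S_\ell\}$ and is determined by
\begin{align}\label{eq:data}
(I,\ Q_I,\ S_1,\ Z_1,\ldots,Z_{\ell-1}).
\end{align}
For $\ell=1$, let $\Phi_{\{i\}}=\pi_{S_1}\mathcal{A}_i$. Given the spaces of level $\ell\leq T$, let $\Psi_j^I$ be the spaces that Lemma~\ref{lem:split} assigns to $(\Phi_I,I,S_\ell,Z_\ell)$, and set
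\begin{align}
\Phi_{I'}=\sum_{j\in I'}\Psi_j^{I'\setminus\{j\}},\quad I'\subseteq e,\ |I'|=\ell+1.
\end{align}
These spaces have the required support and dependence. With the sums taken over the $\ell$-subsets $I$ of $e$, define
\begin{align}
M_\ell=\E\sum_I\dim\Phi_I,\qquad\mathcal{D}_\ell=\mathcal{V}_e\cap\sum_I\Phi_I.
\end{align}

Fix $I$ of size $\ell\leq T$, and condition on $I\subseteq e$ and on \eqref{eq:data}. Then, $\Phi_I$ is fixed, and by \eqref{eq:indep}, the pair $(Z_\ell,e\setminus I)$ is distributed as $(Z,B)$ in Lemma~\ref{lem:split}. We apply \eqref{eq:small}, remove the conditioning, and sum over $I$, to obtain $M_{\ell+1}=O_T(M_\ell/p)$. Since $M_1\leq D$,
\begin{align}\label{eq:mass}
M_\ell=O_T(D/p^{\ell-1}),\quad\ell\in[T+1].
\end{align}

Next, we show that little of $\mathcal{D}_\ell$ is lost in one step. Let $\ell\leq T$, and write $v\in\mathcal{D}_\ell$ as $v=\sum_Iv_I$, with $v_I\in\Phi_I$. If $f\cap e=I$, then $f\neq e$ since $\ell<\rho$, and $I$ is the only $\ell$-subset of $e$ contained in $f$. The component of $v_I$ at $f$ therefore equals that of $v$, which is zero. Thus, $v_I\in\Phi_I[e\setminus I]$. As $\pi_{S_{\ell+1}}$ fixes $v$,
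\begin{align}
\mathcal{D}_\ell\subseteq\sum_I\pi_{S_{\ell+1}}\Phi_I[e\setminus I].
\end{align}
It follows that
\begin{align}
\dim\mathcal{D}_\ell-\dim\mathcal{D}_{\ell+1}\leq\dim\Big(\mathcal{D}_\ell\,\Big|\sum_{I'}\Phi_{I'}\Big)\leq\sum_I\dim\Big(\pi_{S_{\ell+1}}\Phi_I[e\setminus I]\,\Big|\sum_{j\in e\setminus I}\Psi_j^I\Big).
\end{align}
By \eqref{eq:remainder}, under the same conditioning as above, the right side has mean at most $4M_\ell/p^{T+1}$. Also, $\E\dim\mathcal{D}_{T+1}\leq M_{T+1}$. Summing over $\ell$ and using \eqref{eq:mass}, we get $\E\dim\mathcal{D}_1=O_T(D/p^T)$. Lemma~\ref{lem:restrict} and \eqref{eq:dimension} now give
\begin{align}
\frac{L}{D}=O_T\Big(\frac{1}{p^T}+\frac{p\rho}{N}\Big).
\end{align}
We choose $p=\lfloor(N/\rho)^{1/(T+1)}\rfloor$. The conditions $p\geq2T$ and $(T+1)s\leq N$ hold once $N/\rho$ exceeds a constant that depends only on $T$. For smaller $N/\rho$, the bound $R\leq1$ suffices, completing the proof.

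\subsection{Proof of Theorem~\ref{thm:two}}\label{sec:two}
Here, $T=2$, the scheme is arbitrary, and all implied constants depend only on $\rho$. We will use the fact that
\begin{align}\label{eq:mono}
I(Y;Z|G)\leq I(Y;Z|G,Y')\quad\text{if $Y$ and $Y'$ are independent given $G$.}
\end{align}
Let $s=\lfloor N^{1/3}\rfloor$. We may assume that $4\rho^2s\leq N$, since otherwise $N=O(1)$.

Let $S$ be a uniform $\sigma$-subset of $[N]$, with $3\rho^2s\leq\sigma\leq4\rho^2s$. Let $e=(e_1,\ldots,e_\rho)$ be a uniform tuple of distinct elements of $S$, and let $B_a$ be the answer of server $e_a$. Define
\begin{align}
V&=(W_f:f\subseteq S,\ |f\cap e|\geq3),\\
P_{ab}&=(W_f:f\subseteq S,\ f\cap e=\{e_a,e_b\}),
\end{align}
and
\begin{align}
\iota_k(\sigma)&=\E\, I_S(V;B_1,\ldots,B_k),\\
\kappa(\sigma)&=\E\, I_S(B_1;B_2),\\
r(\sigma)&=\E\, I_S(P_{12};P_{13},\ldots,P_{1\rho}|B_1,V).
\end{align}
Since $e$ is ordered at random, these averages do not change if the positions $1,\ldots,\rho$ are permuted. As $W_e$ is part of $V$, our goal is to bound $\iota_\rho$.

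\emph{Step 1: Two holders.} Let $\Lambda=(W_f:e_1,e_2\in f\subseteq S)$. By \eqref{eq:indep}, given $S$, $e_1$ and its query, $e_2$ is uniform over $S\setminus\{e_1\}$. Each message then belongs to $\Lambda$ with probability $O(1/s)$, and Lemma~\ref{lem:shearer} gives $\E I_S(\Lambda;B_1)=O(D/s)$. The same holds for $B_2$. Since $B_1$ and $B_2$ are independent given $(\Lambda,\Wb_S)$, we have $I_S(B_1;B_2)\leq I_S(\Lambda;B_1)$ and $I_S(\Lambda;B_1,B_2)\leq I_S(\Lambda;B_1)+I_S(\Lambda;B_2)$. Hence,
\begin{align}\label{eq:kappa}
\kappa(\sigma)=O(D/s),\qquad\E\, I_S(\Lambda;B_1,B_2)=O(D/s).
\end{align}
Now condition on $S$, $e_1$, $e_2$ and their two queries. By \eqref{eq:indep}, the rest of $e$ is still uniform. A message in $\Lambda$ belongs to $V$ with probability $O(1/s)$, and any other message does so with probability $O(1/s^2)$. Lemma~\ref{lem:shearer}, with the messages in $\Lambda$ listed first, yields
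\begin{align}\label{eq:base}
\iota_1(\sigma)\leq\iota_2(\sigma)\leq O(1/s)\,\E\, I_S(\Lambda;B_1,B_2)+O(1/s^2)\,\E\, H(B_1,B_2)=O(D/s^2).
\end{align}

\emph{Step 2: Correlation created by one answer.} Let $g(x)=\E H_S(B_1)\in[0,D]$ for $|S|=x$, and let $P'=(P_{13},\ldots,P_{1\rho})$. Since $P_{12}$, $P'$, $V$ and $\Wb_S$ are independent,
\begin{align}
I_S(P_{12};P'|B_1,V)=H_S(B_1|P_{12},V)+H_S(B_1|P',V)-H_S(B_1|P_{12},P',V)-H_S(B_1|V).
\end{align}
The answer $B_1$ depends only on the messages stored at $e_1$. Hence, the first entropy on the right is at most $H_{S\setminus\{e_2\}}(B_1)$, the second is at most $H_{S\setminus\{e_3,\ldots,e_\rho\}}(B_1)$, and the third equals $H_{S\setminus\{e_2,\ldots,e_\rho\}}(B_1)$. With $b=\rho-2$, averaging and using \eqref{eq:indep} gives
\begin{align}\label{eq:second}
r(\sigma)\leq[g(\sigma-1)-g(\sigma)]-[g(\sigma-b-1)-g(\sigma-b)]+\iota_1(\sigma).
\end{align}
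Put $\sigma=\sigma_0-u-u'$, with $u,u'\in\{0,\ldots,s-1\}$, where $\sigma_0$ is such that all these sizes are in the range above. Summed over $u$, the two brackets telescope to $h(\sigma_0-u')-h(\sigma_0-u'-b)$, where $h(x)=g(x-s)-g(x)$ satisfies $|h(x)|\leq D$. Summed further over $u'$, at most $2b$ values of $h$ remain. With \eqref{eq:base}, we conclude that
\begin{align}\label{eq:pin}
\frac{1}{s^2}\sum_{u,u'}r(\sigma_0-u-u')=O(D/s^2).
\end{align}

\emph{Step 3: Removing one holder.} We show that, for $3\leq k\leq\rho$ and $\sigma'=\sigma-(s-1)b$,
\begin{align}\label{eq:rec}
\iota_k(\sigma)\leq4\,\iota_{k-1}(\sigma')+2\rho\, r(\sigma')+\frac{2}{s}\,\kappa(\sigma-sb).
\end{align}
The factor $1/s$ is needed, since $\kappa$ is only known to be $O(D/s)$. We obtain it by letting $s$ retrievals share two holders.

Choose $S$, two distinct servers $i,j\in S$, and disjoint $b$-tuples $X_1,\ldots,X_s$ of distinct servers in $S\setminus\{i,j\}$, uniformly at random. Let $e^l=(i,j,X_l)$. By \eqref{eq:privacy}, the pair $(Q_i,Q_j)$ has the same law for all $e^l$. We draw this pair once. Then, for each $l$, we draw the queries of $X_l$ from their conditional law given $(Q_i,Q_j)$ in the retrieval of $W_{e^l}$. Given all the choices of servers, the queries of each $e^l$ have the law prescribed by the scheme. Let $B_1,B_2$ be the answers of $i,j$, and let $F_l$ be the answers of the first $k-2$ servers of $X_l$.

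Let $S^0=S\setminus\bigcup_lX_l$ and $S^l=S^0\cup X_l$. We partition the messages into independent groups: $Y_0$ consists of those with $f\subseteq S^0$; for $l\in[s]$, $Y_l$ consists of those with $f\subseteq S^l$ that meet $X_l$; and $G$ consists of all the others. Given $G$, the answers $F_l$ are a function of $Y_l$. Moreover, $\Wb_{S^l}$ consists of $G$ and the $Y_{l'}$ with $l'\notin\{0,l\}$. Let $V_l$ be the variable $V$ defined for $(S^l,e^l)$, which is a part of $Y_l$. A subscript $*$ denotes the tuple over $l\in[s]$.

First, fix $l$. The variable $V$ defined for $(S,e^l)$ consists of $V_l$ and a part $V'$, whose hyperedges also meet some $X_{l'}$ with $l'\neq l$. Thus, $V'$ is a part of $G$. By the chain rule and \eqref{eq:mono},
\begin{align}
I_S(V;B_1,B_2,F_l)\leq I_S(V';B_1,B_2,F_l)+I(V_l;B_1,B_2,F_l|G).
\end{align}
Given $S$, $e^l$ and its queries, the other tuples are uniform. A message of $V$ therefore belongs to $V'$ with probability at most $\rho^2s/(\sigma-\rho)\leq\frac12$. By Lemma~\ref{lem:shearer}, the first term on the right has mean at most $\frac12\iota_k(\sigma)$. Summing over $l$, and using the independence of the $V_l$,
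\begin{align}\label{eq:sum}
\frac{s}{2}\,\iota_k(\sigma)\leq\E\sum_lI(V_l;B_1,B_2,F_l|G)\leq\E\, I(V_*;B_1,B_2,F_*|G).
\end{align}
Since $I(V_*;B_2|B_1,F_*,G)\leq I(V_*,B_1;B_2|F_*,G)$, the chain rule gives
\begin{align}\label{eq:three}
I(V_*;B_1,B_2,F_*|G)\leq I(V_*;B_1,F_*|G)+I(V_*;B_2,F_*|G)+I(B_1;B_2|\Gamma),
\end{align}
where $\Gamma=(F_*,V_*,G)$. For the first term, by \eqref{eq:mono},
\begin{align}
I(V_*;B_1,F_*|G)=\sum_lI(V_l;B_1,F_*|G,V_1,\ldots,V_{l-1})\leq\sum_lI_{S^l}(V_l;B_1,F_l).
\end{align}
Its mean is at most $s\,\iota_{k-1}(\sigma')$, and so is that of the second term.

For the third term, let $U_l=(P_{13},\ldots,P_{1\rho})$ and $U_l'=(P_{23},\ldots,P_{2\rho})$, defined for $(S^l,e^l)$. Both are parts of $Y_l$. Given $(V_*,G)$, the answer $B_1$ is a function of $(Y_0,U_*)$, and $B_2$ is a function of $(Y_0,U_*')$. As $Y_0$ is independent of $(Y_*,G)$, both $I(U_*;B_2|U_*',\Gamma)$ and $I(B_1;U_*'|U_*,\Gamma)$ are zero. Therefore,
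\begin{align}
I(B_1;B_2|\Gamma)&\leq I(B_1,U_*;B_2,U_*'|\Gamma)\\
&=I(U_*;U_*'|\Gamma)+I(B_1;B_2|U_*,U_*',\Gamma)\\
&=\sum_lI_{S^l}(U_l;U_l'|F_l,V_l)+I_{S^0}(B_1;B_2),\label{eq:third}
\end{align}
where \eqref{eq:third} holds since the tuples $(U_l,U_l',F_l,V_l)$ are functions of the independent $Y_l$ given $G$, and since the law of $(B_1,B_2)$ given $(Y_*,G)$ depends only on $(U_*,U_*',V_*,G)$. The last term has mean $\kappa(\sigma-sb)$.

In the notation of $(S^l,e^l)$, each summand of \eqref{eq:third} equals
\begin{align}\label{eq:chain}
\sum_{a=3}^{\rho}I_{S^l}(P_{1a};U_l'|B_3,\ldots,B_k,V,P_{13},\ldots,P_{1,a-1}).
\end{align}
Let $\Xi_a$ consist of all messages inside $S^l$, except for $P_{1a}$, $V$, and those with $f\cap e^l=\{e_a\}$. It contains $U_l'$ and the $P_{1c}$ with $c\neq a$. Together with $V$ and $\Wb_{S^l}$, it determines every $B_c$ with $c\geq3$, $c\neq a$. For $a>k$, the $a$th term of \eqref{eq:chain} is thus at most $I_{S^l}(P_{1a};\Xi_a|V)=0$. For $a\leq k$, it is at most
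\begin{align}
I_{S^l}(P_{1a};\Xi_a|B_a,V)=I_{S^l}\big(P_{1a};(P_{ac})_{c\neq1,a}\,\big|\,B_a,V\big),
\end{align}
since the remaining messages in $\Xi_a$ are not stored at $e_a$. By symmetry, this has mean $r(\sigma')$. Hence, the third term of \eqref{eq:three} has mean at most $s\rho\,r(\sigma')+\kappa(\sigma-sb)$, and \eqref{eq:rec} follows from \eqref{eq:sum}.

\emph{Step 4: Combining the bounds.} We start from $\sigma=4\rho^2s-u-u'$, and apply \eqref{eq:rec} for $k=\rho,\ldots,3$. All the sizes that occur are at least $4\rho^2s-2s-b^2s\geq3\rho^2s$. Averaging over $u,u'\in\{0,\ldots,s-1\}$ and using \eqref{eq:kappa}, \eqref{eq:base} and \eqref{eq:pin}, we find that $\iota_\rho(\sigma)=O(D/s^2)$ for some $\sigma\leq4\rho^2s$. Lemma~\ref{lem:restrict} then gives
\begin{align}
\frac{L}{D}=O\Big(\frac{1}{s^2}+\frac{s}{N}\Big)=O(N^{-2/3}),
\end{align}
completing the proof.

\appendix
\subsection{Proof of Lemma~\ref{lem:restrict}}\label{app:restrict}
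The answers of the servers outside $S$ are functions of $\Wb_S$, and $W_e$ is independent of $\Wb_S$. By decodability,
\begin{align}
L=I_S(W_e;A_{[N]})\leq I_S(W_e;A_e)+\sum_{n\in S\setminus e}H(A_n).
\end{align}
Given $e$ and the queries, a server outside $e$ belongs to $S$ with probability $(\sigma-\rho)/(N-\rho)\leq\sigma/N$. Averaging proves the lemma.

\subsection{Proof of Lemma~\ref{lem:shearer}}\label{app:shearer}
For a fixed set $\mathcal R$, the chain rule and \eqref{eq:mono} give
\begin{align}
I(Y_{\mathcal R};Z)=\sum_{a\in \mathcal R}I(Y_a;Z|Y_{\mathcal R\cap[a-1]})\leq\sum_{a\in \mathcal R}I(Y_a;Z|Y_1,\ldots,Y_{a-1}).
\end{align}
Averaging over $\mathcal R$ proves the lemma.

\subsection{Proof of Lemma~\ref{lem:split}}\label{app:split}
The space $\Phi[X]$ increases with $X$. Also, any subspaces $U_1,\ldots,U_M$ of $\Phi$ satisfy
\begin{align}\label{eq:count}
\sum_{a=1}^M\dim\Big(U_a\,\Big|\sum_{c\neq a}U_c\Big)\leq\sum_{a=1}^M\dim\Big(U_a\,\Big|\sum_{c<a}U_c\Big)\leq m.
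\end{align}
Let $Z'$ be the set of the first $s/2$ entries of $Z$, and define
\begin{align}
\mathcal{E}=\sum_{J\subseteq B,\ |J|\leq T}\Phi[Z'\cup J].
\end{align}
We first show that $\mathcal{E}$ contains nearly all of $\Phi[B]$, and then split $\mathcal{E}$.

\emph{Step 1: From $B$ to its subsets of size at most $T$.} We list $B$ in a uniformly random order, so that $Z$ followed by $B$ is a uniform sequence of distinct elements of $S\setminus I$. Let $2^h<2\rho$ be the least power of two that is at least $|B|$. We pad the list $B$ to length $2^h$ with the first entries of $Z$. For $0\leq d\leq h$, we cut the padded list into $2^d$ consecutive \emph{$d$-blocks} of size $2^{h-d}$.

For $0\leq d<h$, let $y_d=p\,2^{d(2T+1)/(2T+2)}$, and choose a prime $p_d\in[y_d,2y_d]$ by Bertrand's postulate. We reserve the next unused entries of $Z$ to form $2Tp_d$ \emph{spare blocks} of size $2^{h-d-1}$. The total number of entries used is at most
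\begin{align}
\rho+2Tp\,2^h\sum_{d\geq0}2^{-d/(2T+2)}\leq\rho+16T(T+1)p\rho\leq s/2,
\end{align}
where we used $1-2^{-x}\geq x/2$ on $[0,1]$. Thus, all of them lie in $Z'$. Let $Z'_d$ consist of the padding and the spare blocks of the stages before $d$, and let
\begin{align}
\mathcal{E}_d=\sum_X\Phi[Z'_d\cup X],
\end{align}
where $X$ ranges over the nonempty unions of at most $T$ $d$-blocks. There are at most $2^{dT}$ such unions. We have $\Phi[B]\subseteq\mathcal{E}_0$ and $\mathcal{E}_h\subseteq\mathcal{E}$.

Fix $d<h$ and one such union $X$. It consists of $w\leq2T$ blocks of the next stage. If $w\leq T$, then $\Phi[Z'_d\cup X]\subseteq\mathcal{E}_{d+1}$. Otherwise, form an array whose rows are indexed by $w$ distinct elements of $\mathbb{F}_{p_d}$, and whose columns are indexed by $\mathbb{F}_{p_d}$. This is possible since $p_d\geq2T$. Put the $w$ blocks of $X$ in column $0$, and distinct spare blocks of stage $d$ in the other positions. For each polynomial $\varphi$ over $\mathbb{F}_{p_d}$ of degree at most $T$, let $X_\varphi$ be the union of the blocks in the positions $(x,\varphi(x))$.

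Then, $X_0=X$. For $\varphi\neq0$, the set $X_\varphi$ contains at most $T$ blocks of $X$, so that $\Phi[Z'_d\cup X_\varphi]\subseteq\mathcal{E}_{d+1}$. We apply \eqref{eq:count} to the $p_d^{T+1}$ spaces $\Phi[Z'_d\cup X_\varphi]$. Given $Z'_d$, the blocks of the array are exchangeable, and the maps $(x,y)\mapsto(x,y+\varphi(x))$ permute the sets $X_\varphi$ transitively. Hence, all terms on the left of \eqref{eq:count} have the same mean, and
\begin{align}
\E\dim\big(\Phi[Z'_d\cup X]\,\big|\,\mathcal{E}_{d+1}\big)\leq\frac{m}{p_d^{T+1}}\leq\frac{m}{p^{T+1}}\,2^{-d(T+1/2)}.
\end{align}
Summing over $X$ and $d$,
\begin{align}\label{eq:step1}
\E\dim(\Phi[B]\,|\,\mathcal{E})\leq\sum_{d<h}\E\dim(\mathcal{E}_d|\mathcal{E}_{d+1})\leq\frac{m}{p^{T+1}}\sum_{d\geq0}2^{-d/2}\leq\frac{4m}{p^{T+1}}.
\end{align}

\emph{Step 2: Construction of the spaces $\Psi_j$.} This construction does not use $B$. We cut the second half of $Z$ into sets $G_1,\ldots,G_T$ of size $x=s/(2T)$. Let $Z^{(k)}=Z'\cup G_{k+1}\cup\cdots\cup G_T$, so that $Z^{(T)}=Z'$ and $Z^{(0)}=Z$. For each $J\subseteq S'\setminus I$ of size $k\in[T]$, we choose, by a fixed rule, a subspace $\mathcal{Y}_J\subseteq\Phi[Z^{(k)}\cup J]$ of the least dimension such that
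\begin{align}\label{eq:Y}
\Phi[Z^{(k)}\cup J]\subseteq\mathcal{Y}_J+\sum_{j\in J}\Phi\big[Z^{(k-1)}\cup(J\setminus\{j\})\big].
\end{align}

Let $J$ be a uniform $k$-subset of $S'\setminus I$. Given $Z^{(k)}$ and the set $G_k\cup J$, it is a uniform $k$-subset of $G_k\cup J$. Every other $k$-subset $J'$ of this set omits some $j\in J$, so $\Phi[Z^{(k)}\cup J']$ lies in the last sum of \eqref{eq:Y}. By \eqref{eq:count}, $\E\dim\mathcal{Y}_J\leq m/\binom{x+k}{k}$. Since $|S|/x\leq2T(T+1)$,
\begin{align}\label{eq:total}
\E\sum_J\dim\mathcal{Y}_J\leq m\sum_{k=1}^T\frac{\binom{|S|}{k}}{\binom{x+k}{k}}\leq m\sum_{k=1}^T\Big(\frac{|S|}{x}\Big)^k=O_T(m).
\end{align}

For $j\in J$, let $\pi_{J,j}$ be the projection that keeps the components at the hyperedges $f\subseteq S'$ for which $j$ is the smallest element of $f\cap J$. Define
\begin{align}
\Psi_j=\sum_{J\ni j}\pi_{J,j}\mathcal{Y}_J.
\end{align}
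This space has the required support, and $\sum_j\dim\Psi_j\leq T\sum_J\dim\mathcal{Y}_J$. Given $Z$, each $j$ belongs to $B$ with probability at most $\rho/(s-T)\leq1/p$. With \eqref{eq:total}, this proves \eqref{eq:small}.

Finally, by \eqref{eq:Y} and induction on $|J|$,
\begin{align}
\Phi[Z'\cup J]\subseteq\Phi[Z^{(|J|)}\cup J]\subseteq\Phi[Z]+\sum_{\emptyset\neq J'\subseteq J}\mathcal{Y}_{J'}.
\end{align}
We have $\pi_{S'}\Phi[Z]=0$. Moreover, $\pi_{S'}\mathcal{Y}_J$ is supported on the hyperedges inside $S'$ that meet $J$, so $\pi_{S'}=\sum_{j\in J}\pi_{J,j}$ on $\mathcal{Y}_J$. Therefore, $\pi_{S'}\mathcal{E}\subseteq\sum_{j\in B}\Psi_j$. Applying $\pi_{S'}$ to both spaces in \eqref{eq:step1} gives \eqref{eq:remainder}, completing the proof.

\end{document}
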